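\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathbf{A}}

\title{A Short Proof of the Stability of Bilevel Programming\\ in Hyperparameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Wu, Li, Zhu and Zhang bounded the generalization gap of unrolled differentiation through its stability on the validation set. Their proof adapts the burn-in argument of Hardt, Recht and Singer in the outer level and tracks a system of Lipschitz constants in the inner level. We give a shorter proof that needs neither. In the outer level, we cap the effect of each visit to the replaced sample by the range of the loss, and only then take expectations. This gives exactly the published stability constant, with no auxiliary time to condition on or optimize. In the inner level, a weighted norm reduces the smoothness estimate to one chain-rule inequality. Both arguments include weight decay, and the proofs are self-contained.
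\end{abstract}

\section{Introduction}

Gradient-based hyperparameter optimization (HO) treats tuning as a bilevel problem. A widely used solver is \emph{unrolled differentiation} (UD)~\cite{franceschi2017,franceschi2018}. It trains a model for $K$ inner steps, differentiates the validation loss through those steps, and updates the hyperparameter. After $T$ such updates, it may overfit the $m$ validation samples. The main result of Bao et al.~\cite{bao2021} limits this effect. For outer learning rates at most $c/t$, it gives
\begin{equation}\label{eq:informal}
|\text{expected generalization gap of UD}|
\le \tilde{\mathcal O}\!\left(\frac{T^\kappa}{m}\right)
\quad\text{and}\quad
\tilde{\mathcal O}\!\left(\frac{(1+\eta\gamma_\varphi)^{2K}}{m}\right).
\end{equation}
Here $\kappa<1$, $\eta$ is the inner learning rate, and $\gamma_\varphi$ is the smoothness of the inner loss.

The central step is an explicit stability bound for stochastic gradient descent (SGD) in the outer level~\cite[Theorem~2]{bao2021}. The proofs of this bound that we know, including those of its single-level version, split the run at a burn-in time and then tune that time~\cite{hardt2016,barthe2018,bao2021}. We ask two questions:
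\begin{itemize}
\item \emph{Can the same constant be reached without splitting the run?}
\item \emph{Can the dependence on $K$ be read off from a single inner step?}
\end{itemize}

Our first contribution is a direct proof of the stability bound. The distance between two coupled runs is at most a sum with one term for each visit to the replaced sample. If the loss has range $s$, the elementary inequality
\begin{equation}\label{eq:subadd}
\min\Big\{s,\sum_t x_t\Big\}\le\sum_t\min\{s,x_t\}\qquad(x_t\ge0)
\end{equation}
lets us treat these visits separately. The published constant then appears as the integral of a tail count.

Our second contribution is a direct proof of the inner-level estimate~\cite[Theorem~3]{bao2021}. We exhibit one quantity that controls the second derivative of the unrolled loss and grows by a factor of at most $(1+\eta\gamma_\varphi)^2$ per step.

Together with the standard passage from stability to generalization, which we include, these results prove Eq.~\eqref{eq:informal}. The bounds are due to~\cite{bao2021}; what we contribute is the proofs. Their separate analysis of cross-validation is not treated here.

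\section{Problem Formulation}

Let $\Lambda$ and $\Theta$ be Euclidean sets of hyperparameters and hypotheses, and let $Z$ be the data space. The outer loss $\ell(\lambda,\theta,z)$ takes values in an interval of length $s>0$. We are given a training set $S^{tr}=(z_1^{tr},\dots,z_n^{tr})$ and, independently, a validation set $S=(z_1,\dots,z_m)$ drawn i.i.d.\ from the test distribution $D$. The training data may follow another distribution. The $i$th training sample has inner loss $\varphi_i(\lambda,\theta,z_i^{tr})$.

A randomized HO algorithm $\sA$ maps $(S^{tr},S)$ to a pair in $\Lambda\times\Theta$. Its expected generalization gap is
\[
\operatorname{gap}(\sA)=\E\Big[\ell(\sA(S^{tr},S),z)-\frac1m\sum_{i=1}^m\ell(\sA(S^{tr},S),z_i)\Big],
\]
where $z\sim D$ is a fresh sample. We write $\|\cdot\|$ for the Euclidean norm and its operator norms. A function is $\gamma$-smooth if its gradient is $\gamma$-Lipschitz. For a differentiable $L$-Lipschitz function we use, as usual, the gradient bound $\|\nabla f\|\le L$.

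\section{Approximating the Bilevel Problem}

\textbf{Outer level.} An inner solver is a function $g(\lambda,S^{tr})\in\Theta$ from some class $\mathcal G$. Let $g_1,\dots,g_{T+1}\in\mathcal G$ be random solvers. They may all coincide, or they may be redrawn at each step. Put $f_t(\lambda,z)=\ell(\lambda,g_t(\lambda,S^{tr}),z)$. Outer SGD with deterministic learning rates $\alpha_t\ge0$ and weight decay $\mu\ge0$ is
\begin{equation}\label{eq:outer}
\lambda_t=(1-\alpha_t\mu)\lambda_{t-1}-\alpha_t\nabla f_t(\lambda_{t-1},z_{j_t}),\qquad t=1,\dots,T,
\end{equation}
with output $(\lambda_T,g_{T+1}(\lambda_T,S^{tr}))$. The gradient is the total derivative in $\lambda$. The indices $j_t$ are i.i.d.\ uniform on $\{1,\dots,m\}$. The initial point and the solvers are chosen independently of these indices and of $S$.

\textbf{Inner level.} In UD, a solver starts at a point $\theta_0$ that does not depend on $\lambda$. With learning rate $\eta>0$ and weight decay $\nu\ge0$, it returns $\theta_K$, where
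\begin{equation}\label{eq:inner}
\theta_k=(1-\eta\nu)\theta_{k-1}-\eta\nabla_\theta\psi_k(\lambda,\theta_{k-1}),\qquad k=1,\dots,K.
\end{equation}
Each $\psi_k$ is an average of the functions $\varphi_i(\cdot,\cdot,z_i^{tr})$ over a batch. This covers both SGD and full gradient descent. The class $\mathcal G$ consists of all choices of $\theta_0$ and of the batches.

As in~\cite{bao2021}, the iterates are understood to remain in $\Lambda$ and $\Theta$.

\section{Main Results}

This section states the results, and Appendix~\ref{app} proves them. We work throughout with the regularized versions from the appendix of~\cite{bao2021}. Setting $\mu=\nu=0$ gives the statements in its main text.

\subsection{Stability and Generalization of UD}

\begin{definition}[\cite{bao2021}]
We call $\sA$ \emph{$\beta$-uniformly stable on validation in expectation} if
\[
\E_{\sA}\big[\ell(\sA(S^{tr},S),z)-\ell(\sA(S^{tr},S'),z)\big]\le\beta
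\]
for every $S^{tr}$, every $z$, and every pair $S,S'\in Z^m$ that agree outside one position.
\end{definition}

\begin{thm}[Stability implies generalization]\label{thm:gen}
Every such algorithm satisfies $|\operatorname{gap}(\sA)|\le\beta$.
\end{thm}

The next theorem is the main one. It places no restriction on how the inner solver works.

\begin{thm}[Stability of outer SGD]\label{thm:outer}
Assume that $\lambda\mapsto\ell(\lambda,g(\lambda,S^{tr}),z)$ is $L$-Lipschitz and $\gamma$-smooth for all $g\in\mathcal G$, $S^{tr}$ and $z$. Let $c,L>0$, $\alpha_t\le c/t$ and $\mu\le\min\{1/c,(1-1/m)\gamma\}$. Set
\[
q=c\big((1-1/m)\gamma-\mu\big),\qquad \kappa=\frac q{1+q},\qquad a=2cL^2,\qquad r=\frac{sT}{a}.
\]
Then $T\ge1$ steps of Eq.~\eqref{eq:outer} are $\beta$-uniformly stable on validation in expectation, with
\begin{equation}\label{eq:beta}
\beta=\frac am\int_0^r\min\{1,v^{\kappa-1}\}\,dv .
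\end{equation}
This quantity is nondecreasing in $L$ and $\gamma$ and nonincreasing in $\mu$. If $c\le s/(2L^2)$, it equals
\begin{equation}\label{eq:closed}
\beta=\frac{2cL^2}{m}\left(\frac1\kappa\left(\Big(\frac{Ts}{2cL^2}\Big)^{\kappa}-1\right)+1\right),
\end{equation}
where $(r^\kappa-1)/\kappa$ means $\log r$ at $\kappa=0$.
\end{thm}

Eq.~\eqref{eq:closed} is exactly the constant of~\cite{bao2021}, including the factor $1-1/m$ in the exponent. To bound $L$ and $\gamma$ for UD, we use the hypotheses of that paper, grouped as follows.

\begin{assumption}\label{as:sets}
The sets $\Lambda$, $\Theta$ and $Z$ are compact. The first two are also convex and have interior points.
\end{assumption}

\begin{assumption}\label{as:smooth}
On an open neighborhood of $\Lambda\times\Theta\times Z$, the function $\ell$ is $C^2$ and each $\varphi_i$ is $C^3$. On $\Lambda\times\Theta\times Z$, each $\varphi_i$ is $\gamma_\varphi$-smooth in $\theta$.
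\end{assumption}

\begin{thm}[Regularity of the unrolled loss]\label{thm:inner}
Under Assumptions~\ref{as:sets} and~\ref{as:smooth}, let $\eta\nu\le1$ and $\rho:=1+\eta(\gamma_\varphi-\nu)>1$. There is a constant $w\ge1$, independent of $K$ and $\eta$, such that the solvers in Eq.~\eqref{eq:inner} satisfy the Lipschitz and smoothness hypothesis of Theorem~\ref{thm:outer} with
\[
L=w^2\rho^K,\qquad \gamma=2w^4\rho^{2K}.
\]
\end{thm}

\begin{remark}
For $\nu=0$, the two conditions on $\eta$ and $\nu$ only say that $\gamma_\varphi>0$. For $\nu>0$, they are used implicitly in the proof in~\cite{bao2021}. Some such condition is necessary: if $\rho<1$, the estimate $L=\mathcal O(\rho^K)$ fails for any nonconstant $\ell$ that depends on $\lambda$ alone.
\end{remark}

\begin{cor}\label{cor}
In the setting of Theorems~\ref{thm:outer} and~\ref{thm:inner}, put $r_0=\max\{1,sT/(2cw^4)\}$. Then
\[
|\operatorname{gap}(\mathrm{UD})|\le\frac{2cw^4\rho^{2K}}{m}\,r_0^{\kappa}\,(1+\log r_0).
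\]
\end{cor}

This contains both orders in Eq.~\eqref{eq:informal}. As in~\cite{bao2021}, the exponent $\kappa$ depends on $K$ through $\gamma$.

\subsection{Comparison with the Earlier Proof}

\textbf{Outer level.} The earlier proof introduces a time $t_0$ and splits the expectation according to whether the two runs still agree at $t_0$. It bounds the probability that they do not, and solves a recursion restricted to the event that they do. It then chooses $t_0$ to balance the two terms. We keep its one-step estimate and its bound on a product of expansion factors. Eq.~\eqref{eq:subadd} replaces the split, the probability bound, the restriction to an event and the choice of $t_0$.

This also removes a rounding issue. The earlier estimate is derived for integer $t_0$ but evaluated at a real number. For example, when $T=1$, $q>0$ and $a<s$, its best integer value is $s/m$, which exceeds Eq.~\eqref{eq:closed}. The issue can be repaired by keeping a discrete sum for longer, but in our proof it does not arise.

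\textbf{Inner level.} The earlier proof uses four lemmas and twelve auxiliary Lipschitz constants. It estimates the inner trajectory first and then composes it with $\ell$. We instead compose $\ell$ with the updates one at a time. This needs one constant, $w$, and one inequality, Eq.~\eqref{eq:step}.

\section{Related Work}

\textbf{Stability.} Theorem~\ref{thm:gen} is the classical exchange argument of~\cite{bousquet2002,hardt2016}. The coupling, the one-step estimate and the burn-in method are due to Hardt, Recht and Singer~\cite{hardt2016}, whose nonconvex theorem is the closest predecessor of Theorem~\ref{thm:outer}. Barthe et al.~\cite{barthe2018} carry out the same split in a program logic. Zhang et al.~\cite{zhang2022} analyze the first time the runs separate and obtain bounds of a different form.

Expressing the divergence through the visits to the replaced sample is familiar, particularly for convex losses; see~\cite{lei2023,elmecker2026}. Truncated distances are also a standard tool for coupling Markov chains~\cite{hairer2011}. We have not seen Eq.~\eqref{eq:subadd} used in place of the burn-in time.

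\textbf{Bilevel programming.} Wang et al.~\cite{wang2024} prove stability lower bounds for gradient-based HO. The works~\cite{ding2022,zhang2024} study algorithms that retain the inner parameter between outer steps, which Eq.~\eqref{eq:inner} does not cover. Forward recursions for the smoothness of an unrolled solver appear in~\cite{bao2021,shen2024}.

Our inner argument follows the order of reverse-mode differentiation~\cite{franceschi2017}. It borrows two standard devices: rescaling coordinates to reduce the norm of a triangular matrix~\cite{horn2013}, and adding a multiple of a weaker seminorm to absorb a lower-order term, as with Lasota--Yorke inequalities~\cite{lasota1973}.

\section{Conclusion}

The generalization bound for UD follows from two short estimates. Visits to the replaced validation sample can be capped separately, and each inner step expands a weighted derivative norm by a fixed factor. The first estimate does not use the bilevel structure, so it applies equally to ordinary SGD on bounded, Lipschitz, smooth losses. We have not addressed whether the resulting constant is optimal.

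\appendix

\section{Proofs of the Main Results}\label{app}

\subsection{Proof of Theorem~\ref{thm:gen}}

Let $S^{(i)}$ be $S$ with $z_i$ replaced by the fresh sample $z$. The pairs $(S,z)$ and $(S^{(i)},z_i)$ have the same law, so
\[
\operatorname{gap}(\sA)=\frac1m\sum_{i=1}^m\E\big[\ell(\sA(S^{tr},S^{(i)}),z_i)-\ell(\sA(S^{tr},S),z_i)\big].
\]
Given the data, each expectation over $\sA$ lies in $[-\beta,\beta]$, by stability applied in both orders. \qed

\subsection{Proof of Theorem~\ref{thm:outer}}

Fix $S^{tr}$, $z$, and validation sets $S,S'$ that agree outside position $i$. Run Eq.~\eqref{eq:outer} on both with the same randomness, and condition on the initial point and the solvers. Write
\[
\delta_t=\|\lambda_t-\lambda_t'\|,\qquad I_t=\mathbf 1\{j_t=i\},\qquad \Delta=|f_{T+1}(\lambda_T,z)-f_{T+1}(\lambda_T',z)|.
\]
It suffices to show that $\E\Delta\le\beta$.

The two gradients at step $t$ differ by at most $\gamma\delta_{t-1}$ if $I_t=0$, and by at most $2L$ if $I_t=1$. Since $\alpha_t\mu\le1$,
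\[
\delta_t\le A_t\delta_{t-1}+2\alpha_tLI_t,\qquad A_t:=1-\alpha_t\mu+\alpha_t\gamma(1-I_t)\ge0 .
\]
Unrolling from $\delta_0=0$ gives $L\delta_T\le\sum_tI_tW_t$, where $W_t=2\alpha_tL^2\prod_{k=t+1}^TA_k$. We have $\Delta\le\min\{s,L\delta_T\}$, and $W_t$ is independent of $I_t$. Eq.~\eqref{eq:subadd} therefore yields
\begin{equation}\label{eq:key}
\E\Delta\le\sum_{t=1}^T\E\big[I_t\min\{s,W_t\}\big]\le\frac1m\sum_{t=1}^T\min\{s,\E W_t\}.
\end{equation}
The $A_k$ are independent, and $\E A_k\le1+q/k\le e^{q/k}$. As $q\ge0$ and $\sum_{k=t+1}^T1/k\le\log(T/t)$, we get $\E W_t\le\frac aT(T/t)^{1+q}$.

Finally, $(T/t)^{1+q}>v$ means $t<Tv^{\kappa-1}$, which holds for at most $T\min\{1,v^{\kappa-1}\}$ of the indices $t=1,\dots,T$. Hence
\[
\E\Delta\le\frac a{mT}\sum_{t=1}^T\min\{r,(T/t)^{1+q}\}
=\frac a{mT}\int_0^r\#\{t:(T/t)^{1+q}>v\}\,dv\le\beta .
\]

If $c\le s/(2L^2)$, then $r\ge1$ and the integral in Eq.~\eqref{eq:beta} is $1+(r^\kappa-1)/\kappa$. This is Eq.~\eqref{eq:closed}. For monotonicity, substitute $u=av$ to get $m\beta=\int_0^{sT}\min\{1,a/u\}^{1-\kappa}\,du$, which is nondecreasing in both $a$ and $\kappa$. \qed

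\begin{remark}
Eq.~\eqref{eq:key} holds for any deterministic learning rates with $0\le\alpha_t\mu\le1$. The proof is also unchanged if each outer step is followed by projection onto a closed convex $\Lambda$, since projection does not increase distances.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:inner}}

By compactness, choose $w\ge1$ so that on $\Lambda\times\Theta\times Z$ the first two derivatives in $(\lambda,\theta)$ have norm at most $w$ for $\ell$, and at most $(\gamma_\varphi-\nu)w$ for every $\nabla_\theta\varphi_i$. Smoothness gives $\|\nabla_\theta^2\varphi_i\|\le\gamma_\varphi$ in the interior of $\Theta$, and by continuity on all of $\Theta$. The bounds for the $\varphi_i$ pass to their averages $\psi_k$.

Give the pairs $x=(\lambda,\theta)$ the norm $|(u,v)|=w\|u\|+\|v\|$, which dominates the Euclidean norm. Write $|\cdot|$ also for the induced norms of linear and bilinear maps. An inner step is the map
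\[
\Phi_k(\lambda,\theta)=\big(\lambda,\ (1-\eta\nu)\theta-\eta\nabla_\theta\psi_k(\lambda,\theta)\big).
\]
On $\Lambda\times\Theta$, it satisfies
\[
|D\Phi_k(u,v)|\le w\|u\|+(\rho-1)w\|u\|+\rho\|v\|=\rho\,|(u,v)|,
\qquad |D^2\Phi_k|\le(\rho-1)w .
\]
For a scalar $C^2$ function $h$, put $N(h)=|D^2h|+w|Dh|$. The chain rule gives $|D(h\circ\Phi_k)|\le\rho|Dh|$ and
\begin{equation}\label{eq:step}
N(h\circ\Phi_k)\le\rho^2|D^2h|+(\rho-1)w|Dh|+\rho w|Dh|\le\rho^2N(h),
\end{equation}
because $2\rho-1\le\rho^2$. Here the left sides are evaluated at $x$ and the right sides at $\Phi_k(x)$.

Apply these inequalities $K$ times along the inner trajectory to $H=\ell(\cdot,\cdot,z)\circ\Phi_K\circ\dots\circ\Phi_1$. At every $(\lambda,\theta_0)$ we obtain
\[
|DH|\le w\rho^K,\qquad |D^2H|\le N(H)\le(w+w^2)\rho^{2K}\le2w^2\rho^{2K}.
\]
The unrolled loss is $\lambda\mapsto H(\lambda,\theta_0)$, and $|(u,0)|=w\|u\|$. Its Euclidean gradient and Hessian are therefore bounded by $w^2\rho^K$ and $2w^4\rho^{2K}$. Integrating along segments in the convex set $\Lambda$ finishes the proof. \qed

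\subsection{Proof of Corollary~\ref{cor}}

Theorem~\ref{thm:inner} gives $a=2cw^4\rho^{2K}$, so $r\le r_0$. The integral in Eq.~\eqref{eq:beta} is then at most
\[
1+\int_1^{r_0}v^{\kappa-1}\,dv\le r_0^\kappa(1+\log r_0).
\]
Now apply Theorems~\ref{thm:outer} and~\ref{thm:gen}. \qed

\end{document}
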